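# A short convergence proof for the Moreau-Yosida regularization of risk-neutral PDE-constrained Nash games under a Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the theorem of Gahururu, Hintermüller and Surowiec on the Moreau-Yosida regularization of risk-neutral generalized Nash equilibrium problems. The players have tracking-type costs and bounded, closed, convex strategy sets. They share a linear elliptic equation with random inputs and a pointwise bound on its solution. The sample space is compact and metrizable, the state depends continuously on the sample, and a Slater point exists. The regularized equilibrium conditions are rewritten as one inequality, which yields the subsequential convergence of strategies, states and multipliers together with the limiting optimality system. The strict uniform feasible response condition of the original theorem is not needed. Norm convergence of the strategies and $H^2$-convergence of the states are proved for positive control costs. An example shows that both can fail for zero control cost, a case that the original statement formally admits.

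## 1 Introduction

When several agents steer one physical system whose parameters are uncertain, a bound on the state couples their admissible decisions. The result is a generalized Nash equilibrium problem (GNEP) constrained by a partial differential equation (PDE). The multiplier of such a bound is in general only a measure. Computations therefore replace the bound by a quadratic Moreau-Yosida penalty with weight $\gamma$, cf. [7–9]. To justify this, one has to pass to the limit $\gamma\to\infty$ in both the primal and the dual variables.

For risk-neutral players and a linear elliptic random PDE, this limit is the main theorem of Gahururu, Hintermüller and Surowiec [3, Thm. 9]. Besides a Slater condition, they assume the strict uniform feasible response condition (SUFR) of [8]: each player can answer every choice of the others so that the state bound holds with a fixed margin. Their proof consists of nine lemmas. It compares costs player by player, uses SUFR to construct feasible recovery sequences, and then estimates the multipliers and the adjoint states separately.

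The closest related arguments concern deterministic games. Penalty and multiplier-penalty methods for variational equilibria are analyzed in [9, 10]. Kanzow and Steck [11] treat quasi-variational inequalities by means of pseudomonotonicity, Mosco continuity and Robinson-type conditions. In particular, they obtain weak-* convergence of multipliers for a strongly monotone control game [11, Sect. 8.3]. Thus it is already known that a constraint qualification on the joint feasible set can suffice for a shared constraint. Under uncertainty, Moreau-Yosida limits for a single decision maker are studied in [4], with multipliers in the dual of an $L^\infty$-space, and in [5], with sampling. The recent splitting method of [12] applies to games as in [3] when the pseudo-gradient is monotone. No monotonicity of the game is assumed below.

Our starting point is that a strategy vector $z$, with state $u$ and penalty multiplier $\mu$, is a regularized equilibrium exactly when

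$$
\sum_{i=1}^N\nu_i\|z_i-v_i\|^2+\gamma\|(\psi-u)_+\|_\pi^2+\int_\Xi G(v)\,|\mu|\,\mathrm d\pi\le R(z,v)
\tag{1.1}
$$

for all admissible $v$. Here $\nu_i$ are the control costs, $\psi$ is the lower bound on the state, and $G(v)$ is the slack of the constraint at $v$. The remainder $R$ is independent of $\gamma$, weakly continuous in $z$ on bounded sets, and zero for $v=z$. Under Assumptions 1–3 below, all of which are made in [3, Thm. 9], we contribute the following.

1. We derive the convergence theorem by inserting into (1.1) first the Slater point, then the weak limit of the strategies, and finally an arbitrary point.
2. We remove SUFR from the hypotheses.
3. We show that the two norm convergence assertions of [3, Thm. 9] hold if all $\nu_i>0$ and can fail otherwise. All other assertions hold for $\nu_i\ge0$.

The individual devices are classical. Bounding a multiplier with a Slater point is standard in convex programming and is also done in [3, Lem. 5]. Testing with the weak limit is the basic step in the theory of pseudomonotone operators [1]; see [11, Prop. 2.7]. Ky Fan's inequality is used for the existence of equilibria in, e.g., [10, 12]. The simplification lies in the form of (1.1). At the weak limit its three terms are nonnegative and their sum tends to zero, so strong convergence and complementarity follow at once. No recovery sequence, adjoint estimate, metric regularity result or Lagrange multiplier theorem is needed, and no result of [3] is used.

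Section 2 fixes the setting. Section 3 derives (1.1) and the existence of regularized equilibria. The limit is taken in Sect. 4, and Sect. 5 examines the hypotheses by means of examples.

## 2 Problem formulation

### 2.1 Notation and quoted results

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded open set that is a convex polyhedron or has a $C^{1,1}$ boundary. The space $V:=H_0^1(D)\cap H^2(D)$ embeds continuously into $C(\overline D)$. Let $\Omega$ be a compact metrizable space and $\mathbb P$ a completed Borel probability measure on $\Omega$. With $\mathcal L$ denoting Lebesgue measure, we set

$$
\Xi=\Omega\times D,\qquad \overline\Xi=\Omega\times\overline D,\qquad \pi=\mathbb P\times\mathcal L .
$$

The inner product and norm of $L^2(D)$ and $L^2(D)^N$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. Those of $L^2_\pi(\Xi)=L^2_{\mathbb P}(\Omega;L^2(D))$ carry the subscript $\pi$. The pairing of $C(\overline\Xi)$ with its dual $\mathcal M(\overline\Xi)$ is $\langle\cdot,\cdot\rangle$. A function $h\in L^1_\pi(\Xi)$ is identified with the measure $h\,\mathrm d\pi$, whose norm is $\|h\|_{L^1_\pi(\Xi)}$. The convex normal cone to a set $K$ is $\mathcal N_K$, and $t_+=\max(t,0)$.

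Apart from textbook functional analysis, we use two published results.

- **Regularity of the Laplacian** [6, Thms. 2.4.2.5 and 3.2.1.2]. For $D$ as above, $-\Delta:V\to L^2(D)$ is an isomorphism.
- **Ky Fan's inequality** [2]. Let $K$ be a nonempty, compact, convex subset of a Hausdorff topological vector space. Let $\Phi:K\times K\to\mathbb R$ be lower semicontinuous in its first argument, concave in its second, and zero on the diagonal. Then some $z\in K$ satisfies $\Phi(z,v)\le0$ for all $v\in K$.

### 2.2 The random state equation

**Assumption 1** (*Data*) For $i=1,\dots,N$:

(i) $A\in L^\infty_{\mathbb P}(\Omega;C^{0,1}(\overline D))$ satisfies $A\ge\underline A$ $\pi$-a.e. for a constant $\underline A>0$. Moreover, $f\in L^\infty_{\mathbb P}(\Omega;L^2(D))$ and $B_i\in L^\infty_{\mathbb P}(\Omega;\mathcal L(L^2(D)))$.

(ii) $Z^i_{\rm ad}\subset L^2(D)$ is nonempty, bounded, closed and convex.

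(iii) $T_i\in\mathcal L(L^2(D))$, $u_d^i\in L^2(D)$, $\nu_i\ge0$ and $\psi\in C(\overline\Xi)$.

We write $\mathcal Z_{\rm ad}=\prod_iZ_{\rm ad}^i$ and $\nu z=(\nu_iz_i)_{i=1}^N$. The state and adjoint equations both take the form

$$
y\in L^2_{\mathbb P}(\Omega;H^1_0(D)):\qquad
\int_\Xi A\nabla y\cdot\nabla w\,\mathrm d\pi=(h,w)_\pi\quad\forall w\in L^2_{\mathbb P}(\Omega;H^1_0(D)).
\tag{2.1}
$$

**Lemma 1** *Suppose Assumption 1 holds. For each $h\in L^2_\pi(\Xi)$, problem (2.1) has a unique solution $y=:\mathbf A^{-1}h$, and $y\in L^2_{\mathbb P}(\Omega;V)$. The operator $\mathbf A^{-1}$ is bounded and self-adjoint on $L^2_\pi(\Xi)$.*

*Proof* The bilinear form is bounded, coercive and symmetric, so the Lax-Milgram lemma gives everything except the regularity. Test (2.1) with $w=\chi_E\varphi$, where $E$ is an event and $\varphi$ ranges over a countable dense subset of $H^1_0(D)$. This shows that, almost surely, $(A\nabla y,\nabla\varphi)=(h,\varphi)$ for all $\varphi\in H_0^1(D)$. Replacing $\varphi$ by $\varphi/A\in H^1_0(D)$ gives

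$$
-\Delta y=(h+\nabla A\cdot\nabla y)/A\qquad\mathbb P\text{-a.s.}
$$

The right-hand side belongs to $L^2_{\mathbb P}(\Omega;L^2(D))$. Applying $(-\Delta)^{-1}$ yields $y\in L^2_{\mathbb P}(\Omega;V)$. □

The state generated by $z\in L^2(D)^N$ is $u=Sz+u_f$, where

$$
S_i=\mathbf A^{-1}B_i,\qquad Sz=\sum_{i=1}^NS_iz_i,\qquad u_f=\mathbf A^{-1}f .
$$

Together with the compactness of $\Omega$, the next hypothesis is [3, Assumption 8].

**Assumption 2** (*Parametric regularity*) The map $z\mapsto Sz+u_f$ is affine and continuous from $L^2(D)^N$ to $C(\Omega;V)$.

We always use these continuous representatives. Then $S:L^2(D)^N\to C(\overline\Xi)$ is bounded and linear, and its adjoint is given by $(S^*\rho,v)=\langle Sv,\rho\rangle$ for $\rho\in\mathcal M(\overline\Xi)$. Since $\mathbf A^{-1}$ is self-adjoint, the components of $S^*$ satisfy

$$
S_i^*h=\mathbb E_{\mathbb P}[B_i^*\mathbf A^{-1}h]\qquad\forall h\in L^2_\pi(\Xi).
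\tag{2.2}
$$

### 2.3 The risk-neutral GNEP

Put $G(z)=Sz+u_f-\psi\in C(\overline\Xi)$, and call $z\in\mathcal Z_{\rm ad}$ *feasible* if $G(z)\ge0$ $\pi$-a.e. Given $z_{-i}$, player $i$ minimizes

$$
j_i(z)=\tfrac12\|T_i(Sz+u_f)-u_d^i\|_\pi^2+\tfrac{\nu_i}2\|z_i\|^2
$$

over those $z_i$ for which $z=(z_i,z_{-i})$ is feasible. A feasible $z$ is a *variational equilibrium* if

$$
\sum_{i=1}^N\big[j_i(v_i,z_{-i})-j_i(z)\big]\ge0\qquad\text{for all feasible }v.
\tag{2.3}
$$

Taking $v=(v_i,z_{-i})$ shows that such a point is a generalized Nash equilibrium.

**Assumption 3** (*Slater condition*) There are $z^0\in\mathcal Z_{\rm ad}$ and $\kappa>0$ with $G(z^0)\ge\kappa$ $\pi$-a.e.

The cost $j_i$ is convex in $z_i$, with partial gradient $\nu_iz_i+Q_i(z)$, where

$$
Q_i(z):=S_i^*T_i^*\big(T_i(Sz+u_f)-u^i_d\big).
$$

With $Q=(Q_i)_{i=1}^N$, the remainder in (1.1) is

$$
R(z,v):=(\nu v+Q(z),\,v-z).
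$$

It is bounded on $\mathcal Z_{\rm ad}\times\mathcal Z_{\rm ad}$ and vanishes for $v=z$.

**Lemma 2** *Suppose Assumptions 1 and 2 hold and $z^n\rightharpoonup z$ in $L^2(D)^N$. Then $Sz^n\to Sz$ in $L^2_\pi(\Xi)$, $Q(z^n)\to Q(z)$ in $L^2(D)^N$, and $R(z^n,v)\to R(z,v)$ for every $v$.*

*Proof* For each $\xi\in\overline\Xi$, the map $z\mapsto(Sz)(\xi)$ is a bounded linear functional. Hence the uniformly bounded functions $Sz^n$ converge pointwise to $Sz$, and dominated convergence gives the first claim. The other two follow from the definitions of $Q$ and $R$. □

## 3 Existence and optimality conditions for the regularized game

For $\gamma>0$, let $\mathrm{NEP}_\gamma$ be the Nash game in which player $i$ solves

$$
\min_{z_i\in Z^i_{\rm ad}}\ j_i(z_i,z_{-i})+\tfrac\gamma2\big\|\big(\psi-S(z_i,z_{-i})-u_f\big)_+\big\|_\pi^2 .
$$

To any $z\in\mathcal Z_{\rm ad}$ we attach

$$
\begin{aligned}
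u&=Sz+u_f, &\qquad \lambda_i&=\mathbf A^{-1}\big(T_i^*(T_iu-u_d^i)+\mu\big),\\
\mu&=-\gamma(\psi-u)_+, & \eta_i&=-\nu_iz_i-\mathbb E_{\mathbb P}[B_i^*\lambda_i].
\end{aligned}
\tag{3.1}
$$

By Assumption 2 and Lemma 1, we have $u\in C(\Omega;V)$, $\mu\in L^2_\pi(\Xi)$, $\lambda_i\in L^2_{\mathbb P}(\Omega;V)$ and $\eta_i\in L^2(D)$. Formula (2.2) gives

$$
\mathbb E_{\mathbb P}[B_i^*\lambda_i]=Q_i(z)+S_i^*\mu .
\tag{3.2}
$$

Thus $-\eta_i$ is the gradient of the convex objective of player $i$. Consequently, $z$ is an equilibrium of $\mathrm{NEP}_\gamma$ if and only if $\eta_i\in\mathcal N_{Z^i_{\rm ad}}(z_i)$ for every $i$, that is,

$$
(\eta,v-z)\le0\qquad\forall v\in\mathcal Z_{\rm ad}.
\tag{3.3}
$$

Relations (3.1) and (3.3) form the optimality system [3, (4.2)–(4.3)]. The following identity shows that (3.3) is the inequality (1.1).

**Proposition 1** *Suppose Assumptions 1 and 2 hold and $\gamma>0$. For $z,v\in\mathcal Z_{\rm ad}$, with $u,\mu,\eta$ attached to $z$ by (3.1),*

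$$
(\eta,v-z)=\sum_{i=1}^N\nu_i\|z_i-v_i\|^2+\gamma\|(\psi-u)_+\|_\pi^2+\int_\Xi G(v)|\mu|\,\mathrm d\pi-R(z,v).
\tag{3.4}
$$

*Moreover, $\mathrm{NEP}_\gamma$ has an equilibrium.*

*Proof* By (3.2) and $S(z-v)=G(z)-G(v)$,

$$
(\eta,v-z)=(\nu z+Q(z),z-v)+(\mu,G(z))_\pi-(\mu,G(v))_\pi .
$$

The first term equals $\sum_i\nu_i\|z_i-v_i\|^2-R(z,v)$. Since $\mu\,G(z)=\gamma(\psi-u)_+^2$ and $-\mu=|\mu|$, we obtain (3.4).

Let $\Phi(z,v)$ denote the common value of the two sides of (3.4). In the weak topology, the convex set $\mathcal Z_{\rm ad}$ is compact and metrizable. The left-hand side shows that $\Phi$ is affine in $v$ and zero on the diagonal. On the right-hand side, the first sum is weakly lower semicontinuous in $z$, and the other terms are weakly continuous in $z$ by Lemma 2. Ky Fan's inequality therefore provides a solution of (3.3). □

## 4 Asymptotic analysis

**Theorem 1** *Suppose Assumptions 1–3 hold, and let $0<\gamma_n\to\infty$. Each game $\mathrm{NEP}_{\gamma_n}$ has an equilibrium. Let $z^n$ be any such equilibria, with $(u^n,\lambda^n,\eta^n,\mu^n)$ given by (3.1). Then there is a point*

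$$
(z^*,u^*,\Lambda^*,\eta^*,\rho^*)\in L^2(D)^N\times C(\Omega;V)\times L^2(D)^N\times L^2(D)^N\times\mathcal M(\overline\Xi)
$$

*such that, along a subsequence and for $i=1,\dots,N$,*

$$z_i^n\rightharpoonup z_i^*\ \text{ in }L^2(D),\ \text{ with norm convergence if }\nu_i>0,\tag{4.1a}$$

$$u^n\to u^*\ \text{ in }L^2_\pi(\Xi),\ \text{ and in }C(\Omega;V)\text{ if }\nu_1,\dots,\nu_N>0,\tag{4.1b}$$

$$\mu^n\overset{*}{\rightharpoonup}\rho^*\ \text{ in }\mathcal M(\overline\Xi),\tag{4.1c}$$

$$\mathbb E_{\mathbb P}[B_i^*\lambda_i^n]\rightharpoonup\Lambda_i^*\ \text{ in }L^2(D),\tag{4.1d}$$

$$\eta_i^n\rightharpoonup\eta_i^*\ \text{ in }L^2(D).\tag{4.1e}$$

*For every $i$ and every $\varphi\in L^2(D)$, the limit satisfies*

$$z^*\in\mathcal Z_{\rm ad},\qquad u^*=Sz^*+u_f,\qquad u^*\ge\psi\quad\pi\text{-a.e.},\tag{4.2a}$$

$$(\Lambda_i^*,\varphi)=\big(\mathbb E_{\mathbb P}[B_i^*\mathbf A^{-1}T_i^*(T_iu^*-u_d^i)],\varphi\big)+\langle\mathbf A^{-1}B_i\varphi,\rho^*\rangle,\tag{4.2b}$$

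$$0=\Lambda_i^*+\nu_iz_i^*+\eta_i^*,\qquad\eta_i^*\in\mathcal N_{Z_{\rm ad}^i}(z_i^*),\tag{4.2c}$$

*as well as*

$$\langle\phi,\rho^*\rangle\le0\quad\text{for all }\phi\in C(\overline\Xi)\text{ with }\phi\ge0,\tag{4.3a}$$

$$\langle\psi-u^*,\rho^*\rangle=0.\tag{4.3b}$$

*Furthermore, $z^*$ is a variational equilibrium of the GNEP.*

Existence was shown in Proposition 1. By (3.3) and (3.4), every $v\in\mathcal Z_{\rm ad}$ satisfies

$$
\sum_{i=1}^N\nu_i\|z^n_i-v_i\|^2+\gamma_n\|(\psi-u^n)_+\|_\pi^2+\int_\Xi G(v)|\mu^n|\,\mathrm d\pi\le R(z^n,v).
\tag{4.4}
$$

Each of the next three lemmas corresponds to one choice of $v$. The first choice is the Slater point.

**Lemma 3** *In the setting of Theorem 1, there are a subsequence and $z^*,u^*,\rho^*$ such that $z^n\rightharpoonup z^*$, $u^n\to u^*$ in $L^2_\pi(\Xi)$, and (4.1c), (4.2a) and (4.3a) hold.*

*Proof* For $v=z^0$, inequality (4.4) gives

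$$
\gamma_n\|(\psi-u^n)_+\|_\pi^2+\kappa\|\mu^n\|_{L^1_\pi(\Xi)}\le\sup_{z\in\mathcal Z_{\rm ad}}R(z,z^0)<\infty .
$$

Since $\mathcal Z_{\rm ad}$ is weakly compact and $C(\overline\Xi)$ is separable, a subsequence satisfies $z^n\rightharpoonup z^*\in\mathcal Z_{\rm ad}$ and (4.1c). As $\mu^n\le0$, we get (4.3a). By Lemma 2, $u^n\to u^*:=Sz^*+u_f$ in $L^2_\pi(\Xi)$. The displayed bound and $\gamma_n\to\infty$ then give $\|(\psi-u^*)_+\|_\pi=0$. □

This subsequence is kept from now on. The second choice is the weak limit.

**Lemma 4** *Along the subsequence of Lemma 3, (4.1a), (4.1b) and (4.3b) hold.*

*Proof* Take $v=z^*$ in (4.4). Since $z^*$ is feasible, all three terms on the left are nonnegative. By Lemma 2, the right-hand side tends to $R(z^*,z^*)=0$. Hence each of the three terms tends to zero. The first gives (4.1a), and then (4.1b) follows from Assumption 2. The third gives

$$
\langle\psi-u^*,\rho^*\rangle=\lim_{n\to\infty}\int_\Xi G(z^*)|\mu^n|\,\mathrm d\pi=0 .\qquad\square
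$$

Finally, we leave $v$ arbitrary.

**Lemma 5** *With $z^*,\rho^*$ from Lemma 3, set $\Lambda^*:=Q(z^*)+S^*\rho^*$ and $\eta^*:=-\nu z^*-\Lambda^*$. Then (4.1d), (4.1e), (4.2b) and (4.2c) hold, and $z^*$ is a variational equilibrium.*

*Proof* By (2.2), the two definitions are (4.2b) and the equation in (4.2c). From (4.1c) and the definition of $S^*$ we have $S^*\mu^n\rightharpoonup S^*\rho^*$. Hence (3.2) and Lemma 2 give (4.1d), and (3.1) gives (4.1e).

Fix $v\in\mathcal Z_{\rm ad}$, drop the second term in (4.4), and let $n\to\infty$ using (4.1a), (4.1c) and Lemma 2. This yields

$$
-\langle G(v),\rho^*\rangle\le R(z^*,v)-\sum_{i=1}^N\nu_i\|z_i^*-v_i\|^2=(\nu z^*+Q(z^*),v-z^*).
\tag{4.5}
$$

By (4.3b),

$$
\langle G(v),\rho^*\rangle=\langle G(v)-G(z^*),\rho^*\rangle=(S^*\rho^*,v-z^*).
$$

Thus (4.5) reads $(\eta^*,v-z^*)\le0$. Since $\mathcal Z_{\rm ad}$ is a product, this is the inclusion in (4.2c).

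If $v$ is feasible, the left-hand side of (4.5) is the limit of the nonnegative numbers $\int_\Xi G(v)|\mu^n|\,\mathrm d\pi$. By convexity of $j_i$ in $z_i$, the right-hand side is at most $\sum_i[j_i(v_i,z^*_{-i})-j_i(z^*)]$. This proves (2.3). □

Lemmas 3–5 prove Theorem 1.

**Remark 1** (*Comparison with the original statement*) Relations (4.1), (4.2) and (4.3) correspond to (4.4), (4.5) and (4.6) in [3, Thm. 9]. Three points of notation differ.

- Our $u^*$ always includes $u_f$, as in [3, (4.5b)]. The same full state is written $u^*+u_f$ in [3, (4.5c), (4.6b)].
- The operator $\mathbf A^{-*}$ of [3] equals $\mathbf A^{-1}$ by Lemma 1.
- The pairing in (4.2b) may be written as an integral over $\Xi$, because $\mathbf A^{-1}B_i\varphi$ vanishes on $\Omega\times\partial D$.

For positive control costs, Theorem 1 contains every assertion of [3, Thm. 9] and does not require SUFR. It is narrower than the printed statement in one respect. Assumption 2 of [3] admits $\nu_i=0$, and [3, (4.4a), (4.4b)] assert norm convergence without excluding this case. The proof of [3, Lem. 3], however, cancels the factor $\nu_i$. Example 1 below shows that these two assertions are false in general when $\nu_i=0$, so the restriction cannot be omitted.

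## 5 Examples

### 5.1 Vanishing control cost

**Example 1** Let $N=1$, let $\Omega$ be a single point, and put $D=(0,3)$ and $I=[1,2]$. Choose

$$
A=1,\quad B_1=T_1=\mathrm{id},\quad f=0,\quad\nu_1=0,\quad u^1_d=-\chi_I,\quad\psi(x)=-\operatorname{dist}(x,I),
$$

and let $Z^1_{\rm ad}$ be the closed unit ball of $L^2(D)$. The control $z^0\equiv1/2$ is admissible, and

$$
G(z^0)(x)=\tfrac14x(3-x)+\operatorname{dist}(x,I)\ge\tfrac12 .
$$

So Assumptions 1–3 hold. For one player, SUFR is the Slater condition. In addition, $\psi=-1$ on $\partial D$, and $B_1$ is compact as a map into $H^{-1}(D)$. All hypotheses of [3, Thm. 9] are therefore met.

*Every equilibrium $z$ of every $\mathrm{NEP}_\gamma$ has norm one.* Otherwise $z$ is an interior point of the ball, and (3.3) gives $\eta_1=0$. By (3.1), $\lambda_1=0$, and hence

$$
\chi_I=\gamma(\psi-u)_+-u\quad\text{a.e. in }D.
$$

This is impossible because the right-hand side is continuous.

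*The constrained problem has the unique solution $z=0$.* This control is feasible and has cost $1/2$. Every feasible state is nonnegative on $I$, so

$$
2j_1(z)=\|u\|^2+2\int_Iu\,\mathrm dx+1\ge\|u\|^2+1 .
$$

Now let $\gamma_n\to\infty$ and let $z^n$ be any equilibria. Theorem 1, applied to arbitrary subsequences, shows that $z^n\rightharpoonup0$. Since $\|z^n\|=1$, no subsequence converges in norm. Since $-(u^n)''=z^n$, no subsequence of the states converges in $H^2(D)$.

### 5.2 The Slater condition without SUFR

**Example 2** Take two players with the data of Example 1, but with $\nu_i=1$ and $Z_{\rm ad}^i=\{z_i:|z_i|\le1\text{ a.e.}\}$. Then $(1/2,0)$ is a Slater point, so Theorem 1 applies with norm convergence. If $z_2\equiv-1$, every admissible $z_1$ gives $z_1+z_2\le0$, and hence $u\le0=\psi$ on $I$ by the maximum principle. Thus SUFR fails.

### 5.3 Weak convergence of controls and uniform convergence of states

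The proof of [3, Lem. 2] uses uniform convergence of states on $\overline\Xi$ at a stage where the controls are only known to converge weakly. Assumptions 1 and 2 alone do not provide this implication.

**Example 3** Let $\Omega=\{0\}\cup\{1/k:k\ge1\}$ with $\mathbb P(\{1/k\})=2^{-k}$, and let $(e_k)$ be an orthonormal basis of $L^2(D)$. Take $N=1$, $A=1$, $f=0$ and

$$
B_1(0)=0,\qquad B_1(1/k)z=(z,e_k)\chi_D .
$$

With $w=(-\Delta)^{-1}\chi_D$, we have $(Sz)(1/k)=(z,e_k)w\to0=(Sz)(0)$ in $V$, and $\|Sz\|_{C(\Omega;V)}\le\|w\|_V\|z\|$. So Assumption 2 holds. Nevertheless, $e_k\rightharpoonup0$, while $\|Se_k\|_{C(\overline\Xi)}=\|w\|_{C(\overline D)}>0$ for all $k$.

The proof in Sect. 4 is unaffected, since the weak-* convergence of $\mu^n$ is only ever tested against fixed continuous functions.

## 6 Conclusions and outlook

Under Assumptions 1–3, the identity (3.4) yields the existence of regularized equilibria, their subsequential convergence and the limiting optimality system. SUFR is unnecessary. Positive control costs suffice for norm convergence, and this hypothesis cannot be dropped in general.

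The proof of Lemma 4 also shows that $\|(\psi-u^n)_+\|_\pi=o(\gamma_n^{-1/2})$ along the chosen subsequence. Rates for the strategies, and the joint limit in the penalty parameter and the sample size that is studied in [5] for one decision maker, are not treated here.
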